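# Learning through hidden dissipation: Hamiltonian echoes are optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Hamiltonian Echo Learning (RHEL) lets a lossless physical system measure the gradient of its own loss in three passes, for any number $P$ of parameters. Real devices dissipate, and Pourcel and Ernoult ask for an algorithm tailored to them. We determine the best accuracy that *any* such algorithm can guarantee. The learner may run arbitrarily many noiseless, adaptive experiments, reverse all momenta at will, turn damping into gain, and record the force on every parameter. Suppose that the damping rates of the neurons it cannot access span an interval of length $\sigma$, and that it tries $r$ new parameter values. Then its minimax gradient error is $\Theta(\sigma\sqrt{1-r/P})$. A three-pass echo followed by $r$ finite differences attains this rate, so echoes can be improved in order only by probing almost every parameter direction. The proof builds a balanced bridge which transmits parameter changes to the output and blocks every signal sent back. The obstruction survives $o(P)$ bits of arbitrary side information and applies to training as well. Finally, even for unit masses in a smooth potential, one arbitrarily weak hidden dashpot raises the cost of a gradient from three passes to $\Omega(P)$.

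## 1 Introduction

Backpropagation scales because the number of passes it needs does not grow with the number of parameters. Physical learning aims to obtain the same property from a device of which we have no accurate model. Hamiltonian Echo Backpropagation [2] and its extension to sequences, RHEL [1], achieve this for time-reversible Hamiltonian systems. The momenta are flipped, the system retraces its trajectory under a small nudge, and the forces on the parameters reveal the gradient.

Dissipation is the main obstacle to this programme, and it is the first open problem listed in [1]. For nonlinear trajectories, two remedies are known: i) if all neurons are damped at the *same* rate, damping can be turned into gain during the echo [3]; ii) if the lossy neurons are *accessible*, their recorded motion can be injected back [4]. Bösch et al. [5] show that otherwise the echo construction breaks down, because retracing requires gain whereas the adjoint requires damping.

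The failure of one construction leaves many others open. A learner could fold the trajectory back and forth, extrapolate in the damping strength as in quantum error mitigation [10], apply feedback, or fit a model to its recordings. We show that none of these strategies improves the worst-case error by more than a constant factor. Our contributions are as follows:

- We determine the minimax gradient error over all protocols, up to constants independent of model size (Theorem 3.1). It is governed by the *spread* of the hidden damping rates. RHEL combined with the two known remedies is optimal.
- We show that side information of $o(P)$ bits does not help, and that $\Omega(P)$ parameter probes are needed to train a device even on a quadratic objective of condition number 2 (Theorem 3.2).
- For separable Hamiltonians with unit masses, we show that a single hidden dashpot forces $\Omega(P)$ runs, even if the parameters can be modulated arbitrarily fast (Theorem 3.3).

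## 2 Problem statement

### 2.1 Notations & model description

**Notations.** The state of $n$ neurons is $\Phi=(\phi,\pi)\in\mathbb R^{2n}$, and the parameters are $\theta\in\mathbb R^P$. Norms are Euclidean norms and the associated operator norms. As in [1],
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \Sigma_x=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad \Sigma_z=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

**Dissipative Hamiltonian model.** A *device* has a smooth Hamiltonian satisfying $H[\Sigma_z\Phi,\theta,u]=H[\Phi,\theta,u]$ and a diagonal matrix $\Gamma\ge0$ of damping rates. Given a continuous input $u$, its forward pass on $[-T,0]$ is
$$\Phi(-T)=x,\qquad \partial_t\Phi=J\nabla_\Phi H[\Phi,\theta,u(t)]-(0,\Gamma\pi).\tag{1}$$
The case $\Gamma=0$ is the model of [1], and $\Gamma=\gamma I$ is the dissipative model of [3].

Some neurons are *ports*, which the learner can read and drive. The others are *hidden*. We assume that the hidden damping rates lie in $[\gamma_-,\gamma_+]$, and call $\sigma:=\gamma_+-\gamma_-$ the *spread*. The goal is to estimate
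$$g:=d_\theta L(\theta_0),\qquad L(\theta):=\int_{-T}^0\ell[\Phi(t),t]\,dt,$$
where the smooth cost $\ell$ depends only on the ports.

### 2.2 Learning as black-box experimentation

**Protocols.** The learner knows $\ell$, $u$, $\theta_0$, $\gamma_\pm$ and the damping rates of the ports. It does not know $H$. A *protocol* performs finitely many *runs*. Each run starts from $x$, lasts as long as the learner wishes, and follows
$$\partial_t\Phi=\alpha(t)J\nabla_\Phi H[\Phi,\theta(t),v(t)]-\big(0,(\beta(t)\Gamma+\mu(t)I)\pi\big)+f(t).\tag{2}$$
The learner may:

1. choose the input $v$, the parameters $\theta$, and any drive $f$ supported on the port coordinates;
2. choose scalars $\alpha,\beta,\mu$ of either sign, which rescale the Hamiltonian, rescale the damping, and add uniform loss or gain;
3. apply the flip $\Phi\mapsto\Sigma_z\Phi$ to the whole state at finitely many times;
4. observe the ports and the whole vector $\nabla_\theta H$ at all times, without noise.

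All choices may depend on past observations and on a random seed. The output $\hat g$ is any measurable function of these.

A *probe* is a value of $\theta$ other than $\theta_0$. We count only distinct probes, so **experiments at $\theta_0$ are free**. RHEL uses no probe, and finite differences use $P$.

**Problem formulation.** Let $\mathcal C$ be the class of devices of any size, with $T=1$, whose forward trajectory and nearby derivatives are bounded by a constant $\Lambda$ (Definition A.1). We study
$$\mathcal E(r):=\inf_{\text{protocols with at most }r\text{ probes}}\ \ \sup_{\mathcal C}\ \big(\mathbb E\|\hat g-g\|^2\big)^{1/2}.$$

## 3 The cost of hidden dissipation

### 3.1 Minimax error & optimality of echoes

> **Theorem 3.1.** There is an absolute constant $\Lambda_0$ with the following property. For each $\Lambda\ge\Lambda_0$ there are $c,C>0$ such that, for all $P\ge1$, $0\le r\le P$ and $0\le\gamma_-\le\gamma_+\le1$,
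> $$c\,\sigma\sqrt{1-r/P}\ \le\ \mathcal E(r)\ \le\ C\,\sigma\sqrt{1-r/P}.$$

Thus unlimited experimentation with $P/2$ probes gains at most a constant factor over three passes.

**An optimal protocol.** Write $\Gamma-\gamma_-I=E_p+E_h$, where the two terms are supported on the ports and on the hidden neurons. Let $R(t):=\Sigma_z\Phi(-t)$ be the reversed forward trajectory and $\nabla\ell_t:=\nabla_\Phi\ell[\Phi(-t),-t]$.

After the forward pass, flip the momenta. Then run an echo $\Phi^e(t,\epsilon)$ on $[0,T]$ with $\alpha=\beta=1$, $\mu=-2\gamma_-$, $v(t)=u(-t)$ and
$$f=\operatorname{diag}(0,2E_p)R+\operatorname{diag}(-E_p,E_p)(\Phi^e-R)+\epsilon e^{\gamma_-t}\Sigma_x\nabla\ell_t.\tag{3}$$
This drive involves only port signals. The estimator is
$$\Delta(\epsilon):=-\frac1{2\epsilon}\int_0^Te^{-\gamma_-t}\Big(\nabla_\theta H[\Phi^e(t,\epsilon)]-\nabla_\theta H[\Phi^e(t,-\epsilon)]\Big)dt.\tag{4}$$
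The exponential weights come from [3], and the injected recording follows [4]. If $\gamma_-=0$ and the ports are undamped, Eqs. (3)–(4) are simply RHEL. For small $\sigma$, the upper bound is attained by replacing $r$ random coordinates of $\Delta$ with finite differences.

**A one-way bridge.** For the lower bound we use one undamped port $(y,\pi_y)$ and two hidden arms $(z_\pm,p_\pm)\in\mathbb R^P\times\mathbb R^P$. Two more hidden neurons have momenta $\pi_\pm$, and we set $\rho:=\pi_+/\pi_-$. Every neuron labelled $\pm$ is damped at rate $\gamma_\pm$. For a unit vector $w\in\mathbb R^P$ and a stiffness $k>0$, let
$$\begin{aligned}H_w:={}&\tfrac12\big(\pi_+^2+\pi_-^2+\pi_y^2+\|p_+\|^2+\rho\|p_-\|^2\big)\\&+\tfrac k2\big(\rho\|z_+-yw\|^2+\|z_--yw\|^2+\|z_+-z_--\theta\|^2\big).\end{aligned}\tag{5}$$
The port pulls on both arms. The parameters are the rest lengths of springs joining one arm to the other.

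*Proof sketch of the lower bound.* Flips leave $\rho$ unchanged, and friction makes it decay at rate $\sigma$. The mass $1/\rho$ of the second arm therefore grows, and this growth exactly mimics the extra friction on the first arm. Whatever the learner does at the port, both arms move together. The trainable springs feel nothing, and the learner obtains only the number $w\cdot\theta$ from each probe.

In a lossless device, reciprocity would force the transmission from $\theta$ to $y$ to vanish as well. Here it does not: $g=\kappa w$ with $|\kappa|\ge c\sigma$. Estimating $g$ thus amounts to recovering a random unit vector from $r$ linear measurements. ∎

### 3.2 Extension to side information & training

The learner might also own a partial model of the device, or read some hidden neurons. We cover both by granting $B$ bits of *advice*. These may depend arbitrarily on the device and on the experiment, and may arrive at any time.

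The learner might also try to train without estimating gradients. For the bridge with $\ell=y$ we have $L(\theta)=\kappa\,w\cdot\theta$. Consider the ridge regression objective
$$F(\theta):=\tfrac12\big(L(\theta)/\kappa-1\big)^2+\tfrac12\|\theta\|^2.$$
It has condition number 2, and one exact gradient step of size $1/2$ from $\theta_0=0$ minimizes it.

> **Theorem 3.2.** Let $0\le\gamma_-<\gamma_+\le1$, and let a protocol use at most $P/2-1$ probes and $B$ bits of advice. Run it on the bridge with $w$ uniform on the unit sphere. For any outputs $\hat g$ and $\hat\theta$, each of the events
> $$\|\hat g-g\|\le\tfrac12\|g\|,\qquad F(\hat\theta)-\min F\le\tfrac18\big(F(0)-\min F\big)$$
> has probability at most $2^{B-P/10}$.

### 3.3 Separable Hamiltonians & a single dashpot

The bridge is not separable, whereas the recurrent units of [1] have the form $H=\frac12\|\pi\|^2+V[\phi,\theta,u]$. Counting probes also excludes continuous modulation of all parameters within one run. Our last result addresses both points. Call a protocol *gain-free* if $\alpha=\beta=1$ and $\mu=0$. Port drives and flips remain unrestricted.

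> **Theorem 3.3.** For every $P\ge1$ and $\gamma\in(0,1]$, there is a random device with $T=3$, $P+2$ neurons, $H=\frac12\|\pi\|^2+V[\phi,\theta]$ and exactly one damped neuron, which is hidden and has rate $\gamma$, such that the following holds. The norm $\|g\|$ is a positive constant, and every gain-free protocol with $N$ runs, using arbitrary time-dependent parameters, satisfies
> $$\mathbb E\|\hat g-g\|^2\ge(1-2N/P)\,\|g\|^2.$$

If the dashpot is removed, or its neuron is made a port, three passes give the exact gradient as $\epsilon\to0$ (Lemma A.1).

*Proof sketch.* The damped neuron slides down a slope. Near the top, it lets the parameters act on hidden neurons. At the bottom, it connects those neurons to the port. The energy lost on the way prevents any return to the top, so nothing injected at the port ever reaches the parameters. ∎

## 4 Discussion

**Limitations.** Our lower bounds are worst-case statements. They exclude a general guarantee of the kind RHEL enjoys, but a particular dissipative device may still be easy to train. The hard devices start with energy stored in hidden neurons, and the learner cannot drive or reinitialize these neurons individually. The sharp rate in $\sigma$ is proved for general Hamiltonians. For separable ones, Theorem 3.3 bounds the *relative* error, on a gradient which is small when $\gamma$ is small.

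**Related work.** Damping is compatible with exact physical gradients in linear reciprocal systems [5, 8] and at equilibrium [9]. For nonlinear trajectories, sufficient conditions are given in [1–5, 7]. The closest negative results are the obstruction to the echo construction in [5] and the argument of Stern et al. [6] that exact gradient descent does not scale once time-reversal symmetry is broken. To our knowledge, no earlier bound covers arbitrary adaptive protocols or is matched by an algorithm.

The bridge draws on known physics. Friction is equivalent to a growing mass [11]. One-way transmission can result from time modulation [12], or from interference between a coherent and a dissipative path [13]. What is new here is a cancellation generated by the device itself, which survives every control in Eq. (2) and every sequence of flips. The final reduction to linear queries is standard in oracle complexity [14].

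**Future work.** It remains open whether the rate of Theorem 3.1 holds for separable Hamiltonians. It would also be useful to find structured lossy architectures which escape the bound.

**Conclusion.** Loss that is uniform, or located at the ports, can be compensated exactly. Unequal loss among hidden neurons sets an error floor which a general-purpose algorithm can remove only at a cost proportional to the number of parameters. Scalable self-learning hardware should therefore equalize its losses or make them accessible.

## A Supplementary material

**Summary.** Section A.1 completes the definitions. Section A.2 proves the upper bound. Section A.3 analyzes the bridge and proves the lower bound and Theorem 3.2. Section A.4 proves Theorem 3.3. Dots denote time derivatives.

### A.1 Definitions & assumptions

> **Definition A.1 (Device class).** A device belongs to $\mathcal C$ if $T=1$, all damping rates lie in $[0,1]$, the hidden ones lie in $[\gamma_-,\gamma_+]$, and its forward trajectory at $\theta_0$ satisfies, for every $t$:
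> 1. $\|\Phi(t)\|\le\Lambda$;
> 2. within distance 1 of $(\Phi(t),\theta_0)$, the second and third derivatives of $H[\cdot,\cdot,u(t)]$ and the first and second derivatives of $\ell[\cdot,t]$ have norm at most $\Lambda$.

By symmetry, the bounds on $H$ also hold around $(\Sigma_z\Phi(t),\theta_0)$.

> **Definition A.2 (Admissible protocols).** The controls are causal, measurable and integrable, and determine a unique solution of Eq. (2). There is a finite $M$, which may depend on the protocol, such that $\int(|\beta|+|\mu|)\,dt\le M$ in every run. For protocols with advice, these conditions and the limit on probes hold for every advice string.

None of our bounds depends on $M$.

### A.2 Proof of the upper bound in Theorem 3.1

In this section, $C$ and $O(\cdot)$ depend only on $\Lambda$. We omit the arguments $\theta_0$ and $u(-t)$.

> **Lemma A.1.** There is $\sigma_0(\Lambda)>0$ such that $\|\Delta(\epsilon)-g\|\le C(\sigma+\epsilon)$ on $\mathcal C$ whenever $\sigma\le\sigma_0$ and $0<\epsilon\le\sigma_0$. If $\sigma=0$, then $\Delta(\epsilon)\to g$ for any device and any $T$.

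*Proof.* The adjoint state method for Eq. (1), written in reversed time, gives
$$g=\int_0^T\nabla^2_{\theta,\Phi}H[\Phi(-t)]J^\top\lambda\,dt,\qquad \dot\lambda=A(t)\lambda+\nabla\ell_t,\quad\lambda(0)=0,\tag{6}$$
where $A(t):=\nabla_\Phi^2H[\Phi(-t)]J^\top-\operatorname{diag}(0,\Gamma)$. In particular, $\|\lambda\|\le C$ and $\|g\|\le C$.

*Retracing.* Time-reversal invariance gives $\dot R=J\nabla_\Phi H[R]+\operatorname{diag}(0,\Gamma)R$. Subtracting this from the echo equation, we find that $D:=\Phi^e-R$ satisfies $D(0)=0$ and
$$\begin{aligned}\dot D={}&J\big(\nabla_\Phi H[R+D]-\nabla_\Phi H[R]\big)+\operatorname{diag}(-E_p,\gamma_-I-E_h)D\\&-\operatorname{diag}(0,2E_h)R+\epsilon e^{\gamma_-t}\Sigma_x\nabla\ell_t.\end{aligned}\tag{7}$$
Since $\|E_h\|\le\sigma$, Grönwall's inequality gives $\|D\|\le C(\sigma+|\epsilon|)$ as long as $\|D\|\le1$. For small $\sigma_0$, this bound therefore holds on all of $[0,1]$. Differentiating Eq. (7) in $\epsilon$ and applying Grönwall again bounds $\partial_\epsilon D$ and $\partial^2_\epsilon D$ by $C$.

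*Linear response.* Let $D_0:=D|_{\epsilon=0}$ and $\tilde\lambda:=e^{-\gamma_-t}\Sigma_x\partial_\epsilon D|_{\epsilon=0}$. Then $\tilde\lambda(0)=0$ and
$$\dot{\tilde\lambda}=\Big(\Sigma_xJ\nabla^2_\Phi H[R+D_0]\Sigma_x-\operatorname{diag}(0,\Gamma)+\operatorname{diag}(-E_h,E_h)\Big)\tilde\lambda+\nabla\ell_t.$$
We have $\nabla^2_\Phi H[R]=\Sigma_z\nabla^2_\Phi H[\Phi(-t)]\Sigma_z$, $\Sigma_xJ\Sigma_z=-I$ and $\Sigma_z\Sigma_x=J=-J^\top$. Hence the matrix in parentheses is $A(t)+O(\sigma)$, and $\tilde\lambda=\lambda+O(\sigma)$.

*The estimator.* Taylor's formula in $\epsilon$ gives
$$\Delta(\epsilon)=-\int_0^T\nabla^2_{\theta,\Phi}H[R+D_0]\,\Sigma_x\tilde\lambda\,dt+O(\epsilon).$$
Since $-\nabla^2_{\theta,\Phi}H[R]\Sigma_x=\nabla^2_{\theta,\Phi}H[\Phi(-t)]J^\top$, comparison with Eq. (6) proves the bound.

If $\sigma=0$, then $D_0=0$ and $\tilde\lambda=\lambda$ exactly, for any device and any $T$. ∎

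To conclude, start from $\Delta(\epsilon)$ if $\sigma\le\sigma_0$, and from $0$ otherwise. In both cases the error is at most $C(\sigma+\epsilon)$. Choose $r$ coordinates uniformly without replacement, and replace each by a finite difference of $L$ with step $\epsilon$. For small $\epsilon$, Definition A.1 and Grönwall's inequality bound the second derivative of $L$, so each replaced coordinate has error at most $C\epsilon$.

Every coordinate is left unchanged with probability $1-r/P$. Therefore
$$\mathbb E\|\hat g-g\|^2\le C^2(\sigma+\epsilon)^2(1-r/P)+C^2r\epsilon^2$$
uniformly on $\mathcal C$. Letting $\epsilon\to0$ proves the upper bound. ∎

### A.3 Proof of the lower bound in Theorem 3.1 & of Theorem 3.2

**A technical lemma.** A *linear query* to $w$ returns $w\cdot a$ for a chosen $a\in\mathbb R^P$.

> **Lemma A.2.** Let $w$ be uniform on the unit sphere of $\mathbb R^P$. Let $\hat w$ be computed from $r\le P$ adaptive, possibly randomized, linear queries. Then:
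> 1. $\mathbb E\|\hat w-w\|^2\ge1-r/P$;
> 2. if $r+1\le P/2$, then $\mathbb P(\|\hat w-w\|\le1/2)\le2^{-P/10}$.

*Proof.* Fix the random seed. By Gram–Schmidt, and by adding queries if necessary, we may assume that the queries are orthonormal. Let $\Pi_i$ project onto the span of the first $i$ of them.

Given the first $i$ answers, $w-\Pi_iw$ is uniform on a centered sphere in $\ker\Pi_i$. This follows by induction: conditioning a uniform point of a sphere on one coordinate leaves the remaining coordinates uniform on a smaller sphere. The same induction shows that the answers have the joint law of the first coordinates of $w$.

The conditional mean of $w$ is thus $\Pi_rw$, and $\mathbb E\|w-\Pi_rw\|^2=1-r/P$. This proves the first claim.

For the second, make $\hat w$ an additional query and put $j=r+1$. If $\|\hat w-w\|\le1/2$, then $\|\Pi_jw\|^2\ge3/4$. The latter event has probability $\mathbb P(X\ge3Y)$ for independent $X\sim\chi^2_j$ and $Y\sim\chi^2_{P-j}$. By Markov's inequality,
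$$\mathbb P(X\ge3Y)\le\mathbb E\,e^{(X-3Y)/6}=(3/2)^{j/2}\,2^{-(P-j)/2}\le(3/4)^{P/4}\le2^{-P/10}.\qquad∎$$

**Definition of the bridge.** Fix a protocol and its constant $M$. Let $\psi$ be smooth, even and positive, with $\psi(s)=|s|$ for $|s|\ge\min(1,6e^{-M})$. In Eq. (5), take $\rho:=\psi(\pi_+)/\psi(\pi_-)$. Then $H_w$ is smooth, nonnegative and time-reversal invariant.

Initially $\pi_+=\pi_-=6$, and all other coordinates vanish. We take $\theta_0=0$ and $\ell=y$. The absolute constant $k\le1$ is fixed in Lemma A.4.

Put $\nu_\pm:=\beta\gamma_\pm+\mu$. Since $H_w$ does not depend on the positions conjugate to $\pi_\pm$, we have $\dot\pi_\pm=-\nu_\pm\pi_\pm$ between flips. So $\pi_+$ and $\pi_-$ always share their sign and have modulus at least $6e^{-M}$. In every run, therefore,
$$\rho=\pi_+/\pi_-,\qquad\dot\rho=-(\nu_+-\nu_-)\rho.\tag{8}$$
With $q:=z_+-z_-$, the equations for the arms and the port are
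$$\begin{aligned}
\dot z_+&=\alpha p_+,&\dot p_+&=-\alpha k\big[\rho(z_+-yw)+(q-\theta)\big]-\nu_+p_+,\\
\dot z_-&=\alpha\rho p_-,&\dot p_-&=-\alpha k\big[(z_--yw)-(q-\theta)\big]-\nu_-p_-,\\
\dot y&=\alpha\pi_y+f_1,&\dot\pi_y&=\alpha k\big[w\cdot(\rho z_++z_-)-(1+\rho)y\big]+f_2.
\end{aligned}\tag{9}$$

In the forward pass at $\theta_0=0$, the arms and the port stay at zero, $\pi_\pm\in[6/e,6]$ and $\|\Phi\|\le12$. Within distance 1 of this trajectory, $\pi_\pm\in[1,7]$. There $H_w=Q_1+(\pi_+/\pi_-)Q_2$, where $Q_1,Q_2$ are nonnegative quadratic forms in $(\Phi,\theta)$ whose norms are bounded by absolute constants. Hence the bridge belongs to $\mathcal C$ once $\Lambda$ exceeds an absolute $\Lambda_0$.

The bridge is also dissipative, since in a forward pass
$$\dot H_w=-\gamma_+(\pi_+^2+\|p_+\|^2)-\gamma_-(\pi_-^2+\rho\|p_-\|^2)-\sigma\rho Q_2\le0.$$

> **Lemma A.3 (No backward transmission).** All observations of a protocol with $r$ probes can be reproduced from $r$ adaptive linear queries to $w$.

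*Proof.* Let $m:=p_+-\rho p_-$, so that $\dot m=\dot p_+-\dot\rho\,p_--\rho\,\dot p_-$. Substituting Eqs. (8)–(9), the terms in $yw$ cancel, as do the terms in $\nu_-$. We obtain
$$\dot q=\alpha m,\qquad\dot m=-\alpha k\big[\rho q+(1+\rho)(q-\theta)\big]-\nu_+m.$$
A flip maps $(\rho,q,m)$ to $(\rho,q,-m)$. These variables thus form a closed system which does not involve $w$. They determine the observed vector $\nabla_\theta H_w=k(\theta-q)$.

Next, take the inner product of the first two lines of Eq. (9) with $w$. Since $\|w\|=1$, the six scalars $w\cdot z_\pm$, $w\cdot p_\pm$, $y$, $\pi_y$ form a closed system together with $\rho$, also under flips. The vector $w$ enters this system only through $w\cdot\theta$.

A simulator which queries $w\cdot\theta$ at each new probe can integrate both systems. It has the same causal response to every control as the device. It therefore produces the same observations under any feedback law. ∎

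> **Lemma A.4 (Forward transmission).** For a sufficiently small absolute constant $k$, we have $L(\theta)=\kappa\,w\cdot\theta$. Here $\kappa$ does not depend on $w$, and $\kappa\le-c\sigma$ for an absolute $c>0$.

*Proof.* Shift time to $[0,1]$. In a forward pass $\rho=e^{-\sigma t}$. The six scalars above then solve a linear system with zero initial data and forcing proportional to $w\cdot\theta$. This proves the form of $L$.

Normalize $w\cdot\theta=1$, and write $z_\pm,p_\pm$ for the projections on $w$. All implied constants below are absolute. The system has bounded coefficients and forcing $O(k)$, so all six scalars are $O(k)$. Hence $\dot p_+=k-\gamma_+p_++O(k^2)$, which gives
$$p_+\ge\frac{kt}{e}-O(k^2),\qquad z_+\ge\frac{kt^2}{2e}-O(k^2).\tag{10}$$

Put $S:=\rho z_++z_-$ and $K:=p_++p_-$. By Eq. (9),
$$\begin{aligned}\dot S&=\rho K-\sigma\rho z_+,\\ \dot K&=-k\big[S-(1+\rho)y\big]-\gamma_-K-\sigma p_+,\\ \ddot y&=k\big[S-(1+\rho)y\big].\end{aligned}$$
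Regard $z_+$ and $p_+$ as given. The forcing of this system is then $O(\sigma k)$, so $S,K,y=O(\sigma k)$. The third equation improves this to $y=O(\sigma k^2)$.

The second equation and Eq. (10) now give $K\le O(\sigma k^2)$. Since $\rho\ge1/e$, the first equation gives
$$S\le-\frac{\sigma kt^3}{6e^2}+O(\sigma k^2).$$
Integrating the third equation three times,
$$\kappa=\int_0^1y\,dt\le-\frac{\sigma k^2}{720e^2}+O(\sigma k^3).$$
A sufficiently small $k$ completes the proof. ∎

**Lower bound in Theorem 3.1.** We may assume $\sigma>0$. Draw $w$ uniformly. By Lemma A.4, $g=\kappa w$. By Lemma A.3, $\hat g/\kappa$ is computed from $r$ linear queries. Lemma A.2 gives
$$\mathbb E\|\hat g-g\|^2\ge\kappa^2(1-r/P)\ge c^2\sigma^2(1-r/P).$$
The supremum over $\mathcal C$ is at least this average. ∎

**Proof of Theorem 3.2.** We have $F(\theta)=\frac12(w\cdot\theta-1)^2+\frac12\|\theta\|^2$. This function is 1-strongly convex, its minimizer is $w/2$, and $F(0)-\min F=1/4$. The second event therefore implies $\|2\hat\theta-w\|\le1/2$. The first event is $\|\hat g/\kappa-w\|\le1/2$.

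Each fixed advice string defines a protocol without advice. By Lemmas A.2 and A.3, it succeeds with probability at most $2^{-P/10}$. The actual execution coincides with one of these $2^B$ protocols, so a union bound concludes. ∎

### A.4 Proof of Theorem 3.3

**Definition of the device.** The positions are a hidden scalar $\xi$ damped at rate $\gamma$, a hidden vector $z\in\mathbb R^P$, and a port $y$. All start at rest at zero. We take $\theta_0=0$ and $\ell=y$, and measure time from the start of each run.

Let $U$ be smooth and nonincreasing, equal to $-\xi$ for $\xi\le1$ and constant for $\xi\ge5/4$. Put $\delta:=\gamma/8$. Choose smooth, bounded, nonnegative *gates* $\chi_1,\chi_2$ with $|\chi_i'|\le\gamma\sqrt\delta$, positive exactly on $(0,\delta)$ and on $(5/4,\infty)$ respectively. For $w$ uniform on the unit sphere, let
$$V:=U(\xi)+\chi_1(\xi)\sin(\theta\cdot z)+\chi_2(\xi)\sin y\,\sin(w\cdot z).$$

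> **Lemma A.5 (Irreversibility).** In a gain-free run, let $t_*$ be the first time at which $\xi=1$, if there is one. Then $\xi>\delta$ for the rest of the run.

*Proof.* The energy $W:=\frac12\dot\xi^2+U(\xi)$ is unchanged by flips. Outside the gates, $\dot W=-\gamma\dot\xi^2$. Inside a gate, $\dot W\le-\gamma\dot\xi^2+\gamma\sqrt\delta\,|\dot\xi|$.

Thus $W$ can increase only inside a gate and while $\dot\xi^2<\delta$. This requires $W<\delta/2$ in the first gate and $W<\delta/2-1$ in the second. Since $W(0)=0$, we have $W\le\delta/2$ throughout the run.

Suppose that $W(t_*)\ge-\delta$, and let $t_0$ be the last time before $t_*$ at which $\xi=1/2$. On $[t_0,t_*]$ both gates are closed, so $W\ge-\delta$ and $\dot\xi^2=2(W+\xi)\ge1/4$. Therefore
$$W(t_*)\le\frac\delta2-\frac\gamma2\int_{t_0}^{t_*}|\dot\xi|\,dt\le\frac\delta2-\frac\gamma4=-\frac{3\delta}2,$$
a contradiction. Hence $W(t_*)<-\delta$.

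While $W<-\delta$, we have $U(\xi)<-\delta$, so $\xi>\delta$ and the first gate is closed. Then $W$ can increase only below the level $\delta/2-1<-\delta$. It follows that $W<-\delta$ persists. ∎

**Information in one run.** Before $t_*$ the second gate is closed, so the whole state can be computed from the controls without knowing $w$. After $t_*$ the first gate is closed, so $\nabla_\theta H=0$.

Moreover, after $t_*$ the scalar $s:=w\cdot z$ obeys $\ddot s=-\chi_2(\xi)\sin y\cos s$. Thus $(\xi,y,s)$ and their momenta form a closed system which does not involve $w$, also under flips. Its initial data require only the two queries $w\cdot z(t_*)$ and $w\cdot\dot z(t_*)$. Hence $N$ runs can be simulated with $2N$ linear queries.

**The gradient.** In the forward pass at $\theta_0=0$, we have $z=0$, $y=0$ and $\ddot\xi+\gamma\dot\xi=-U'(\xi)\ge0$. Until $\xi=1$, the speed lies in $[1-e^{-t},t]$. So $t_*\in[\sqrt2,2)$ and $\dot\xi(t_*)>3/4$.

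Afterwards $\dot\xi\ge\frac34e^{-(t-t_*)}$, so $\xi$ advances by more than $1/4$ in one further unit of time. The second gate is therefore open on a final subinterval of $[0,3]$.

Under a parameter variation $h$, the first variations of $y$ and $w\cdot z$ are $Y\,w\cdot h$ and $-Z\,w\cdot h$, where
$$\ddot Z=\chi_1(\xi)+\chi_2(\xi)Y,\qquad\ddot Y=\chi_2(\xi)Z,$$
with zero initial data. All coefficients are nonnegative, so Picard iteration gives $Y,Z\ge0$. It follows that $Z>0$ for $t>0$, and that $Y>0$ once the second gate has opened.

Hence $g=\kappa'w$, where $\kappa'=\int_0^3Y\,dt>0$ does not depend on $w$. Lemma A.2, applied to $\hat g/\kappa'$ with $2N$ queries, proves the theorem when $2N\le P$. Otherwise the bound is trivial. ∎
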